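# A Short Regret Analysis for Cost-Effective Online Multi-LLM Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm *C2MAB-V* of Dai, Li, Liu, Yu and Lui learns which combination of large language models (LLMs) to query under a long-term budget. Its main guarantee is a regret bound covering three reward models and partial feedback. We give a short, self-contained proof of this bound. One inequality controls the estimation error of an LLM over its whole history, and one convexity argument handles all three reward models. The regret proof uses only the inequalities of Jensen and Hoeffding. It attains the stated leading term, which the original derivation misses by a factor tending to two, and it lowers the additive term from $(K+1)r^*$ to $r^*/(2T)$. Separately, we recover the companion violation bound up to a constant factor and show that its stated constant cannot hold.

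## 1 Introduction

LLMs differ in quality and price, and a service that combines several of them often has to learn both from feedback. Dai et al. [1] model this as a combinatorial bandit with $K$ LLMs, at most $N$ of which are selected in each of $T$ rounds. Their algorithm, *C2MAB-V*, solves an optimistic continuous relaxation and rounds the solution at random. Their main theorem [1, Theorem 1] states that

$$R(T)\le \frac{2L}{o^*}\sqrt{2NKT\ell}+(K+1)r^*,\qquad \ell:=\ln\frac{2\pi^2KT}{3}. \tag{1}$$

Here $L$ is a Lipschitz constant, $o^*$ is the least probability of observing a whole action, and $r^*$ is the largest reward.

The usual way to prove such a bound is to replace each estimation error by a confidence radius and then sum the radii up to random observation counts. We sum the errors themselves. Each observation is charged a flat amount $\varepsilon$, and everything above $\varepsilon$ is bounded by a series that does not depend on the algorithm's choices.

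This paper makes three contributions.

**One Inequality for the Estimation Error.** Lemma 1 bounds this series by the second moment of a single Gaussian variable. It accounts at once for the exploration bonus, the sampling noise and the first observation of each LLM.

**One Argument for All Reward Models.** Lemma 2 applies the classical pipage argument to all three relaxations together. It replaces three separate arguments in [1] and imports no rounding theorem.

**The Regret Bound at Full Strength.** The two lemmas give (1), constants included, for the unchanged algorithm and every horizon.

## 2 Related Work and Motivation

### 2.1 Related Work

**Combinatorial Multi-Armed Bandit.** Kveton et al. [2] prove nearly tight bounds for linear rewards. Wang and Chen [3] simplify the counting by *reverse amortization*, which discards errors below a threshold. Our flat charge is a form of that idea. Li et al. [4] handle partial feedback by dividing by a least observation probability. Liu et al. [5] pass directly, in expectation, to the arms actually observed, as we do. Optimistic estimates of both rewards and costs appear in Agrawal and Devanur [6], and Sankararaman and Slivkins [7] combine them with rounding. The closest proof to ours is that of [1], whose reduction to over-estimation we keep.

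**Relaxation and Rounding.** Convexity along exchange directions is the idea behind pipage rounding [8, 9]. The two rounding schemes of *C2MAB-V* come from [10, 11].

**Gaussian Comparison.** Comparing random signs with Gaussians through Jensen's inequality is classical [12, Chapter 4], and our coupling is a version of it. Sharp convex-order comparisons are studied in [13, 14], and such a comparison is applied to linear bandits in [15]. Ren and Zhang [16] obtain sharp constants for upper confidence bound policies with Gaussian rewards. Our contribution is to combine the coupling with the threshold, so that one Gaussian variable serves all sample sizes.

### 2.2 Motivation

**Limitations of Summing Radii.** The proof in [1] fixes a two-sided confidence event for the entire run and bounds each error by twice its radius. It then sums up to the random counters, applies Cauchy–Schwarz, and adds a term for initialization. Its last displayed bound contains $\ell+3\ln T$ where (1) has $\ell$, so it is asymptotically twice the stated bound. This loss is built into the method: the radii alone can sum to about $\sqrt{8NKT\ell}$, which leaves no room to count them twice.

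**Benefits of a Second Moment.** Write the radius after $s$ observations as $a/\sqrt s$. Bounding the noise by the radius leads to the quantity $(2a)^2$. Comparing the noise with a centered Gaussian $g$ leads to $\mathbb E(a+g)^2=a^2+\mathbb Eg^2$. The cross term vanishes, and the factor of two goes with it.

## 3 Problem Formulation

We use the model of [1] and spell out the conventions on which its proof relies. Write $[x]^+=\max(x,0)$, and let $\mathbb I_S$ be the indicator vector of a set $S$.

**Combinatorial LLM Instance.** In round $t$, LLM $k\in\{1,\dots,K\}$ has a reward $X_{t,k}\in[0,1]$ and a cost $y_{t,k}\in[0,1]$. These are drawn afresh each round from a fixed distribution, with unknown means $\mu_k$ and $c_k$. The learner selects an action $S_t\in\mathcal S$. We write $\mathbb E_t$ for expectation given the history before round $t$.

**Versatile Reward Models.** The three models and their relaxations to $z\in[0,1]^K$ are as follows.

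| Model | Actions | Reward $r(S;u)$ | Relaxation $\tilde r(z;u)$ |
|---|---|---|---|
| Any Win (AWC) | $\lvert S\rvert\le N$ | $1-\prod_{k\in S}(1-u_k)$ | $1-\prod_k(1-u_kz_k)$ |
| Sum Up (SUC) | $\lvert S\rvert=N$ | $\sum_{k\in S}u_k$ | $\sum_k u_kz_k$ |
| All In (AIC) | $\lvert S\rvert=N$ | $\prod_{k\in S}u_k$ | $\prod_k u_k^{z_k}$ |

In each case $\tilde r(\mathbb I_S;u)=r(S;u)$. The reward is nonnegative, nondecreasing in $u\in[0,1]^K$, and $L$-Lipschitz:

$$|r(S;u)-r(S;v)|\le L\sum_{k\in S}|u_k-v_k|.$$

One may take $L=1$, since all partial derivatives lie in $[0,1]$. Let $r^*=\max_{S\in\mathcal S}r(S;\mu)$.

**Partial LLM Feedback.** Rewards and costs are observed on a subset $\mathcal F_t\subseteq S_t$. Given the history and $S_t$, the event $\mathcal F_t=S_t$ has probability at least $o^*>0$. As in [1], the successive observations of LLM $k$ form an initial segment of an i.i.d. sequence with means $\mu_k$ and $c_k$. We need no independence between different LLMs.

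**Budget Violation.** For a budget $\rho>0$, the violation is

$$V(T)=\Big[\frac1T\sum_{t=1}^T\sum_{k\in\mathcal F_t}y_{t,k}-\rho\Big]^+.$$

**$\alpha$-Approximate Regret.** The benchmark $S^*$ is a best viable action, where viable means $\sum_{k\in S^*}c_k\le\rho$. The proof in [1] uses this meaning when it treats $S^*$ as feasible for the relaxed problem. For $\alpha\in(0,1]$,

$$R(T)=\mathbb E\sum_{t=1}^T\big(\alpha\, r(S^*;\mu)-r(S_t;\mu)\big).$$

## 4 Algorithm Design

We recall *C2MAB-V* with the parameters analyzed in [1], namely $\delta=1/T$ and $\alpha_\mu=\alpha_c=1$. We need one lemma for each of its two parts.

### 4.1 Procedures by Local Server

**Confidence Bound for Reward and Cost.** Let $n_{t,k}$ count the observations of LLM $k$ before round $t$, and let $\hat\mu_{t,k}$ and $\hat c_{t,k}$ be their averages. With $\beta_t=\ln\frac{2\pi^2Kt^3}{3\delta}=\ell+3\ln t$, the server computes

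$$\bar\mu_{t,k}=\min\Big\{\hat\mu_{t,k}+\sqrt{\tfrac{\beta_t}{2n_{t,k}}},\,1\Big\},\qquad \underline c_{t,k}=\max\Big\{\hat c_{t,k}-\sqrt{\tfrac{\beta_t}{2n_{t,k}}},\,0\Big\}.$$

If $n_{t,k}=0$, the radius is infinite, so $\bar\mu_{t,k}=1$ and $\underline c_{t,k}=0$. The next lemma, proved in Appendix C.1, bounds the total amount by which such an index exceeds the mean plus $\varepsilon$.

**Lemma 1.** *Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $m$, and let $a,\varepsilon>0$. Put $\xi_0=1$ and $\xi_s=\frac1s\sum_{j\le s}(Y_j-m)+\frac a{\sqrt s}$ for $s\ge1$. Then*

$$\sum_{s\ge0}\mathbb E\big([\xi_s-\varepsilon]^+\big)\le\frac{a^2+2}{\varepsilon}.$$

**Relaxation Strategy.** The server finds an $\alpha$-approximate solution $z_t$ of

$$\max\big\{\tilde r(z;\bar\mu_t):\ z\in\operatorname{conv}\{\mathbb I_S:S\in\mathcal S\},\ \ \underline c_t\cdot z\le\rho\big\}. \tag{2}$$

Any solver may be used. The ratios in [1] are $\alpha=1$ for SUC and AIC, and $\alpha=1-1/e$ for AWC (see Appendix B). If (2) is infeasible, any action may be played.

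### 4.2 Procedures by Scheduling Cloud

**Discretization Rounding.** The cloud rounds $z_t$ to an action $S_t$ by one of the two schemes in Appendix A. The following lemma is proved in Appendix B. It applies to $u=\bar\mu_t$, whose coordinates are always positive.

**Lemma 2.** *If $S$ is obtained by rounding $z$, then $\mathbb E\,\mathbb I_S=z$ and $\mathbb E\,r(S;u)\ge\tilde r(z;u)$ for every $u\in(0,1]^K$.*

## 5 Performance Analysis

We now state the guarantees. Their proofs are in Appendix C.

**Theorem 1 (Regret Bound).** *For each of the three reward models and every $T\ge1$,*

$$R(T)\le\frac{2L}{o^*}\sqrt{2NKT\ln\frac{2\pi^2KT}{3}}+\frac{r^*}{2T}.$$

**Remark 1.** Theorem 1 implies (1). Since $R(T)$ is an expectation, the bound holds outright, and the probability qualifier in [1] is unnecessary. The proof needs no initialization phase, no confidence event for the whole run, and no estimate of the observation counts. Concentration enters once, to show that a given round is optimistic.

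**Theorem 2 (Violation Bound).** *Suppose that $\mathcal F_t=S_t$ for all $t$, the case treated in [1, Theorem 2]. With probability at least $1-1/T$,*

$$V(T)\le(2+3\sqrt2)\sqrt{NK\ell/T}.$$

**Remark 2.** This has the order claimed in [1], but a larger constant. The bound stated there is $\sqrt{8NK\ell/T}+NK/T$. Appendix C.4 gives instances on which that bound fails with probability at least $1/2-o(1)$, so some increase is necessary. Neither violation result is used for Theorem 1.

## 6 Conclusion

The regret bound of *C2MAB-V*, with its stated constant, follows from optimism and two short convexity arguments. One shows that rounding loses no reward on average. The other replaces the sampling noise by a single Gaussian variable. Since Lemma 1 does not refer to the selection rule, it may also shorten the analysis of other optimistic algorithms built on sample means.

## A Discretization Rounding Algorithms

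We restate the two schemes of [1], recording how each step moves the point $z$. Let $e_i$ denote the $i$-th unit vector.

**AWC.** Write $z$ as a convex combination of indicators of actions, and merge its terms two at a time until one remains. To merge $p\,\mathbb I_A+q\,\mathbb I_B$ with $|A|\ge|B|$, set aside $D\subseteq A\setminus B$ of size $|A|-|B|$.

1. While $A\ne B\cup D$, pick $i\in A\setminus(B\cup D)$ and $j\in B\setminus A$. With probability $q/(p+q)$, replace $i$ by $j$ in $A$. Otherwise, replace $j$ by $i$ in $B$. The respective moves are $-p(e_i-e_j)$ and $q(e_i-e_j)$.
2. For each $i\in D$, using a fresh coin, delete $i$ from $A$ with probability $q/(p+q)$, and otherwise add it to $B$. The respective moves are $-pe_i$ and $qe_i$.

**SUC and AIC.** While $z$ is not integral, pick two fractional coordinates $i\ne j$. Two exist because $\sum_kz_k=N$. Put $p=\min\{z_i,1-z_j\}$ and $q=\min\{1-z_i,z_j\}$. Move by $-p(e_i-e_j)$ with probability $q/(p+q)$, and by $q(e_i-e_j)$ otherwise. Each step makes another coordinate integral.

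## B Reward Analysis

**Proof of Lemma 2.** Both schemes go from $z$ to $\mathbb I_S$ in a bounded number of mean-zero steps inside $[0,1]^K$. Hence $\mathbb E\,\mathbb I_S=z$.

Each step is parallel to some $e_i$ or $e_i-e_j$, and $\tilde r(\cdot\,;u)$ is convex along these directions. For SUC it is linear, and for AIC it is the exponential of a linear function. For AWC it is affine along $e_i$, and quadratic along $e_i-e_j$ with leading coefficient $u_iu_j\prod_{k\ne i,j}(1-u_kz_k)\ge0$. By Jensen's inequality, no step decreases the expectation of $\tilde r$. ∎

**Approximation Ratios.** For SUC, problem (2) is a linear program, and for AIC it becomes one after taking logarithms. For AWC, the standard estimate (cf. [8])

$$(1-1/e)\min\{1,u\cdot z\}\le1-e^{-u\cdot z}\le\tilde r(z;u)\le\min\{1,u\cdot z\}$$

shows that maximizing the linear function $\bar\mu_t\cdot z$ achieves $\alpha=1-1/e$.

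## C Proof Appendix

### C.1 Proof of Lemma 1

For every real $b$,

$$[1-\varepsilon]^+\le\frac1{4\varepsilon},\qquad \sum_{s\ge1}\Big[\frac b{\sqrt s}-\varepsilon\Big]^+\le\int_0^\infty\Big[\frac{|b|}{\sqrt x}-\varepsilon\Big]^+dx=\frac{b^2}{\varepsilon}. \tag{3}$$

Given $Y=(Y_j)$, draw independent signs $\sigma_j\in\{\pm1\}$ with conditional means $Y_j-m$. Unconditionally, these are independent fair signs. Independently, draw $g,g_1,g_2,\dots$ i.i.d. from $\mathcal N(0,\pi/2)$, so that $\mathbb E|g|=1$. Then the variables $G_j=\sigma_j|g_j|$ are i.i.d. $\mathcal N(0,\pi/2)$, and $\mathbb E[G_j\mid Y]=Y_j-m$.

The average of $G_1,\dots,G_s$ has the law of $g/\sqrt s$. So Jensen's inequality, conditional on $Y$, and then (3) give

$$\sum_{s\ge1}\mathbb E\big([\xi_s-\varepsilon]^+\big)\le\mathbb E\sum_{s\ge1}\Big[\frac{a+g}{\sqrt s}-\varepsilon\Big]^+\le\frac{\mathbb E(a+g)^2}{\varepsilon}=\frac{a^2+\pi/2}{\varepsilon}.$$

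The term $s=0$ adds at most $1/(4\varepsilon)$, and $\pi/2+1/4<2$. ∎

### C.2 Proof of Theorem 1

Let $d_{t,k}=[\bar\mu_{t,k}-\mu_k]^+$, and let $\mathcal E_t$ be the event that $\bar\mu_t\ge\mu$ and $\underline c_t\le c$ coordinatewise. Both are determined before round $t$.

**Step 1: Use optimism.** Hoeffding's inequality, summed over the $2K$ estimates and their fewer than $t$ possible positive sample sizes, gives

$$\sum_{t=1}^T\Pr(\neg\mathcal E_t)\le\sum_{t=1}^T2Kt\,e^{-\beta_t}=\sum_{t=1}^T\frac3{\pi^2t^2T}\le\frac1{2T}. \tag{4}$$

On $\mathcal E_t$, the point $\mathbb I_{S^*}$ is feasible for (2). Monotonicity, the choice of $z_t$, Lemma 2 and the Lipschitz condition give, in that order,

$$\alpha r(S^*;\mu)\le\alpha r(S^*;\bar\mu_t)\le\tilde r(z_t;\bar\mu_t)\le\mathbb E_t\,r(S_t;\bar\mu_t)\le\mathbb E_t\Big[r(S_t;\mu)+L\sum_{k\in S_t}d_{t,k}\Big].$$

Off $\mathcal E_t$, the regret of round $t$ is at most $r^*$.

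**Step 2: Pass to the observed LLMs.** Given the history and $S_t$, the numbers $d_{t,k}\ge0$ are fixed, and $\mathcal F_t=S_t$ with probability at least $o^*$. Thus $o^*\,\mathbb E\sum_{k\in S_t}d_{t,k}\le\mathbb E\sum_{k\in\mathcal F_t}d_{t,k}$, and

$$R(T)\le\frac L{o^*}\,\mathbb E\sum_{t=1}^T\sum_{k\in\mathcal F_t}d_{t,k}+\frac{r^*}{2T}. \tag{5}$$

**Step 3: Charge $\varepsilon$ to each observation.** Put $a=\sqrt{\beta_T/2}$, so that

$$a^2=2\ell-\tfrac32\ln\tfrac{2\pi^2K}3\le2\ell-2.$$

Let $\xi_{k,s}$ be the variables of Lemma 1 for the reward sequence of LLM $k$. Since $\beta_t\le\beta_T$, we have $\bar\mu_{t,k}-\mu_k\le\xi_{k,n_{t,k}}$, and therefore $d_{t,k}\le\varepsilon+[\xi_{k,n_{t,k}}-\varepsilon]^+$.

There are at most $NT$ observations, and no two of them share a pair $(k,n_{t,k})$. By Lemma 1,

$$\mathbb E\sum_{t=1}^T\sum_{k\in\mathcal F_t}d_{t,k}\le\varepsilon NT+\sum_{k=1}^K\sum_{s\ge0}\mathbb E\big([\xi_{k,s}-\varepsilon]^+\big)\le\varepsilon NT+\frac{2K\ell}{\varepsilon}.$$

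For $\varepsilon=\sqrt{2K\ell/(NT)}$, the right side equals $2\sqrt{2NKT\ell}$. Substituting this into (5) proves the theorem. ∎

### C.3 Proof of Theorem 2

Let $h_{t,k}=[c_k-\underline c_{t,k}]^+$ and $W_t=\sum_{k\in S_t}(y_{t,k}-h_{t,k})\in[-N,N]$. On $\mathcal E_t$, problem (2) is feasible, and Lemma 2 gives $\mathbb E_tW_t\le\underline c_t\cdot z_t\le\rho$. Consider three events:

- Every $\mathcal E_t$ holds.
- $\sum_t(W_t-\mathbb E_tW_t)\le N\sqrt{2T\ell}$.
- For all $k$ and $s\le T$, the first $s$ costs of LLM $k$ average at least $c_k-\sqrt{\ell/s}$.

By (4) and Appendix C.5, they fail with probabilities at most $1/(2T)$, $e^{-\ell}$ and $KTe^{-2\ell}$. These sum to less than $1/T$.

Suppose all three hold. Then $h_{t,k}\le\min\{1,b/\sqrt{n_{t,k}}\}$ with $b=a+\sqrt\ell$, and $b^2+1/4\le(1+\sqrt2)^2\ell$. Charging as in Step 3 and using (3),

$$\sum_t\sum_{k\in S_t}h_{t,k}\le\min_{\varepsilon>0}\Big(\varepsilon NT+\frac{K(b^2+1/4)}\varepsilon\Big)\le(2+2\sqrt2)\sqrt{NKT\ell}.$$

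Also $\sum_tW_t\le\rho T+\sqrt{2NKT\ell}$, because $N\le K$. Adding the two bounds proves the theorem. ∎

### C.4 Proof of Remark 2

Take AWC with $K=N=1$, full feedback, rewards equal to $1$, fair $\{0,1\}$ costs, and $\rho=\frac12-T^{-1/4}$. Solving (2) exactly gives $z_t=\min\{1,\rho/\underline c_t\}$. The bound stated in [1] reads $TV(T)\le\sqrt{8\ell T}+1$. We let $T\to\infty$ and use $O_P$ and $o_P$ for orders in probability.

Write $I_t=|S_t|$ and $n=\sum_tI_t$. Let $Y_1,Y_2,\dots$ be the sequence of cost observations, and let $m_s$ be the average of its first $s$ terms. With probability tending to one, every $\mathcal E_t$ holds and $|m_s-\frac12|\le\sqrt{\ell/s}$ for all $s\le T$. In that case

$$\tfrac12-3\sqrt{\ell/n_t}\le\underline c_t\le\tfrac12,$$

and the clipping in the definition of $\underline c_t$ is inactive once $n_t\ge36\ell$.

**Step 1: Remove the rounding noise and unused budget.** On $\mathcal E_t$ we have $1-z_t\le2T^{-1/4}$. So the mean of $\sum_t\mathbb I\{\mathcal E_t\}(1-I_t)$ and the variance of the martingale $\sum_t\mathbb I\{\mathcal E_t\}\,\underline c_t(I_t-z_t)$ are both at most $2T^{3/4}$. Hence $T-n=O_P(T^{3/4})$ and $\sum_t\underline c_t(I_t-z_t)=o_P(\sqrt T)$.

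Next, $\rho-\underline c_tz_t=[\rho-\underline c_t]^+$ is positive only if $I_t=1$ and $n_t\le9\ell\sqrt T$. It is at most $\min\{1,3\sqrt{\ell/n_t}\}$, so its sum over $t$ is $O(\ell T^{1/4})$. The first $36\ell$ observations contribute $O(\ell)$ to each sum below, and $t>n_t$. Therefore

$$TV(T)\ge\sum_tI_t(y_t-\underline c_t)-o_P(\sqrt T)\ge\sum_{s=1}^{n-1}\Big(Y_{s+1}-m_s+\sqrt{\tfrac{\beta_s}{2s}}\Big)-o_P(\sqrt T).$$

We may replace $n$ by $T$. Indeed, with probability tending to one, at most $T^{4/5}$ terms are added. Their parts $Y_{s+1}-\frac12$ sum to $O_P(T^{2/5})$ by Kolmogorov's maximal inequality, applied backwards from $T$. Their remaining parts are each $O(\sqrt{\ell/T})$.

**Step 2: Evaluate the sum.** We have $4\ell-\beta_s=3\ln\frac{2\pi^2T}{3s}\ge0$ and $\sqrt{\beta_s}\ge\sqrt{4\ell}-(4\ell-\beta_s)/\sqrt{4\ell}$. It follows that

$$\sum_{s=1}^{T-1}\sqrt{\tfrac{\beta_s}{2s}}\ge\sqrt{8\ell T}-O\big(\sqrt{T/\ell}\big).$$

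Moreover, $\sum_{s=1}^{T-1}(Y_{s+1}-m_s)=\sum_{j=1}^Tw_j(Y_j-\frac12)$, where $w_j=\mathbb I\{j>1\}-\sum_{s=j}^{T-1}1/s$. These weights satisfy

$$\max_j|w_j|=O(\ln T),\qquad \frac1T\sum_jw_j^2\to\int_0^1(1+\ln x)^2\,dx=1.$$

By Lindeberg's central limit theorem, this sum divided by $\sqrt T$ converges in law to $\mathcal N(0,1/4)$. Hence

$$\liminf_{T\to\infty}\Pr\big(TV(T)>\sqrt{8\ell T}+1\big)\ge\tfrac12.\qquad∎$$

### C.5 Technical Inequalities

**Hoeffding–Azuma inequality [17, 18].** Let $W_1,\dots,W_n$ be adapted random variables with values in an interval of length $w$. For every $x>0$,

$$\Pr\Big(\sum_{t=1}^n\big(W_t-\mathbb E[W_t\mid\text{past}]\big)\ge x\Big)\le e^{-2x^2/(nw^2)}.$$

Theorem 1 uses only the i.i.d. case: an average of $s$ i.i.d. variables in $[0,1]$ deviates from its mean by at least $x$ in a given direction with probability at most $e^{-2sx^2}$.
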